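# SHARP POSTERIOR RECOVERY FOR COMPOUND SEGMENTATION LOSSES UNDER RANDOM MASKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A contour drawn at a chosen probability level is meaningful only if the voxel posteriors can be read from the network's output. For compound losses such as cross-entropy plus soft Dice, Lux et al. (2026) give a calibration map and a criterion for recoverability. Both replace the Dice gradient by two constants, which is an approximation once the volume of the mask fluctuates. We analyze the expected loss without this approximation. For independent labels and for nested masks, the output alone determines the posterior if and only if the pointwise gradients diverge at the boundary, and we give the exact maps. Under arbitrary dependence, exact recovery is impossible. If the volume lies in a known range $[s,Ks]$, the best worst-case multiplicative error for cross-entropy plus Dice is exactly $K$, and a closed-form map attains it. The map of Lux et al., which is not told the range, is always within a factor $K^{4/3}$, and this exponent is sharp.

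## 1 Introduction

Annotators disagree about how far a tumor extends, and a probability map is meant to record this disagreement. Networks trained with cross-entropy (CE) plus soft Dice do not output these probabilities, even at the optimum of the loss. Using them as probability models requires inverting the shift that the loss induces.

Lux et al. (2026) propose such an inverse, the map $\Psi_{f,D}$ (their Proposition 3). They also prove that a compound loss is recoverable exactly when its pointwise gradients diverge at the boundary (their Theorem 1). In both results, the region term pulls on every voxel with the same two constants. With sampled masks of varying volume, however, the pull differs between voxels and depends on the unknown joint law of the labels. For this case they give a first-order expansion and experiments. It remained open whether the output determines the posterior at all, and how large the error of the map can be.

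In this work, we answer both questions for the expected loss itself.

(1.) The recoverability criterion holds exactly for independent labels and for nested masks, with no restriction on the volume and no knowledge of the pulls (Theorem 1).

(2.) It fails under unknown dependence. For volumes in $[s,Ks]$, a closed-form map is within a factor $K$ of the posterior at every voxel, and no function of the output guarantees a smaller factor (Theorem 2).

(3.) The label-free version of $\Psi_{f,D}$ is within a factor $K^{4/3}$, and no smaller exponent holds for it (Theorem 3).

The upper bounds do not depend on the patch size, the object size or the weight of the Dice term. For example, if the volume varies by 10%, the label-free map has a relative error below 14% at every voxel. If it varies by a factor of four, one and the same output image can carry a posterior near $1/3$ or near $2/3$ at a given voxel.

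## 2 Related Work

Mehrtash et al. (2020) document the miscalibration of Dice-trained networks, and Bertels et al. (2021) analyze their volume bias. Nordström et al. (2023) characterize the minimizers of soft Dice computed against the marginals, which agrees with the expected Dice when the volume is constant. Inverting the link of a pointwise loss goes back to Reid & Williamson (2010), and Charoenphakdee et al. (2021) carry it out for the focal loss. The closest work is Lux et al. (2026). We take from it the balance of pulls, the divergence condition and the label-free system, whose unique solvability it proves for CE+Dice.

Dembczyński et al. (2011) and Waegeman et al. (2014) show that the F-measure maximizer depends on the joint law of each label and the volume, and need not follow the order of the marginals. Our lower bounds use the same mechanism. Dai & Li (2023) compute Dice-optimal masks from known marginals under independence. Wang & Dai (2025; 2026) bound the error of replacing the random volume by its mean in that computation. Our Proposition 3 adapts the substitution argument used to invert demand systems (Berry et al., 2013), and the contraction behind Proposition 1 is in the metric of Thompson (1963).

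The results on expected Dice go from the label law to the optimal prediction. We go in the opposite direction, where the marginals and the law of the volume are both unknown.

## 3 Where a random mask places the outputs

Proofs are in Sup. A–C. We fix an image with $N$ voxels and condition on it throughout. The mask $Y\in\{0,1\}^N$ has posteriors $\eta_j=\mathbb P(Y_j=1)$, and the output is $q\in[0,1]^N$. For constants $\beta,\kappa>0$, write

$$P=\sum_j q_j,\quad S=\sum_jY_j,\quad I=\sum_jq_jY_j,\quad B=\beta P,\quad w=\frac1{B+S}.$$

Up to scaling and an additive constant, the conditional risk is

$$R(q)=\sum_j\big[\eta_j\ell_1(q_j)+(1-\eta_j)\ell_0(q_j)\big]-\kappa\,\mathbb E[Iw].\tag{1}$$

An empty mask contributes zero to the last term. CE+Dice has $\beta=1$ and $\kappa=2N$. Other values give any loss weight, and any Tversky term whose two positive weights sum to one.

**Assumption 1.** *The pulls $g_1=-\ell_1'$ and $g_0=\ell_0'$ are continuous and positive on $(0,1)$, with $g_1$ non-increasing and $g_0$ non-decreasing.*

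This is assumed throughout. The losses extend to $[0,1]$ by their limits, with $0\cdot\infty=0$. We say that *the pulls diverge* if $g_1(0^+)=g_0(1^-)=\infty$.

### 3.1 The balance condition

With $m_j=\mathbb E[Y_jw]$ and $c=\beta\,\mathbb E[Iw^2]$,

$$\partial_jR=(1-\eta_j)g_0(q_j)-\eta_jg_1(q_j)-\kappa(m_j-c).\tag{2}$$

This vanishes exactly when

$$\eta_j+\nu_jm_j=\psi_j+\nu_jc=:h_j(c),\qquad \psi_j=\frac{g_0(q_j)}{g_0(q_j)+g_1(q_j)},\quad \nu_j=\frac{\kappa}{g_0(q_j)+g_1(q_j)}.\tag{3}$$

Eq. (3) is a rearrangement of Proposition 2 of Lux et al. For CE, $\psi_j=q_j$ and $\nu_j=\kappa q_j(1-q_j)$. If the pulls diverge, we also admit $q_j\in\{0,1\}$, with the limiting values $\psi_j=q_j$ and $\nu_j=0$. An output $q\ne0$ is *balanced* if Eq. (3) holds at every voxel.

**Lemma 1** (Minimizers are balanced). *$R$ has a minimizer. If the pulls diverge and $\eta\neq0$, every minimizer is balanced, and $q_j\in(0,1)$ whenever $\eta_j\in(0,1)$.*

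### 3.2 The mean-sum map

Replacing the random sums by their means gives a system for an estimate $\hat\eta\in[0,1]^N$,

$$\hat\eta_j=\frac{h_j(\hat c)}{1+\nu_j/\hat T},\qquad \hat S=\sum_j\hat\eta_j,\qquad \hat T=B+\hat S,\qquad \hat c=\frac{\beta\sum_jq_j\hat\eta_j}{\hat T^2}.\tag{4}$$

For CE+Dice this is the label-free map of Lux et al.: $\hat\eta_j=\Psi_{f,D}(q_j)$ with $f=\hat T/2N$ and $D=2\hat c\hat T$.

## 4 When the output determines the posterior

A *dependence model* is a random vector $U$ with uniform marginals on $[0,1]$. It assigns to each $\eta$ the mask $Y_j=\mathbf 1\{U_j\le\eta_j\}$. Independent $U_j$ give *independent labels*. Equal $U_j$ give *nested masks*, where the whole contour moves in or out. In both models the volume ranges from $0$ to $N$.

**Independent labels.** Let $W_j=1/(B+1+S-Y_j)$ and $w_j(\eta)=\mathbb E W_j$. For $c\ge0$, define

$$\Phi_c(\eta)_j=\min\Big\{1,\ \frac{h_j(c)}{1+\nu_jw_j(\eta)}\Big\},\qquad C(\eta)=\beta\sum_jq_j\eta_j\,\mathbb EW_j^2.\tag{5}$$

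**Proposition 1** (Independent labels). *Every $q\in(0,1)^N$ is balanced for exactly one product law, and that law has $\eta\in(0,1)^N$. Iterating $\Phi_c$ on $(0,1]^N$ converges geometrically to a unique fixed point $\eta(c)$. The posterior is $\eta(c)$ at the root in $(0,1)$ of the strictly increasing function $c-C(\eta(c))$.*

**Nested masks.** Sort the voxels so that $q_1\ge\dots\ge q_N$. Starting from $\eta_{N+1}=m_{N+1}=0$, set for $j=N,\dots,1$

$$p_j=\frac{h_j(c)-\eta_{j+1}-\nu_jm_{j+1}}{1+\nu_j/(B+j)},\qquad \eta_j=\eta_{j+1}+p_j,\qquad m_j=m_{j+1}+\frac{p_j}{B+j}.\tag{6}$$

All of these are affine in $c$, so we can write $\beta\sum_jp_j\,(q_1+\dots+q_j)/(B+j)^2=C_0+C_1c$.

**Proposition 2** (Nested masks). *Every $q\in(0,1)^N$ is balanced for exactly one nested law, and that law has $\eta\in(0,1)^N$. We have $C_1<1$, and the posterior is Eq. (6) at $c=C_0/(1-C_1)$.*

This map costs one sort and $O(N)$ further operations. For every other dependence model, at most one scalar is missing.

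**Proposition 3** (Any known dependence). *Fix a dependence model. If $q\in(0,1)^N$ is balanced for both $\eta$ and $\eta'$, then $\eta\le\eta'$ or $\eta\ge\eta'$ coordinatewise. Hence $q$ and the mean volume $\mathbb ES$ determine $\eta$.*

**The criterion.** Call a loss *exactly recoverable* in a dependence model if a single function $\Theta$ satisfies $\Theta(q)=\eta$ for every $\eta\in(0,1)^N$ and every global minimizer $q$ of the corresponding risk.

**Theorem 1** (Exact recoverability criterion). *Let $N\ge2$ and $\beta,\kappa>0$. For independent labels, and for nested masks, the loss is exactly recoverable if and only if the pulls diverge. Divergence is necessary in every dependence model.*

## 5 What an unknown dependence costs

We now allow any joint law and restrict only the volume. At a balanced output, a voxel with $q_j=0$ has $\eta_j=0$, and all maps below return $0$ there. We omit such voxels. Define

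$$T_0=\frac1{\mathbb Ew},\qquad T_j=\frac1{\mathbb E[w\mid Y_j=1]},\qquad T_*=\frac{\mathbb E[Iw]}{\mathbb E[Iw^2]}.$$

For $0<s_-\le s_+$, put $T_\pm=B+s_\pm$ and $K=s_+/s_-$. The law is *bracketed by* $[s_-,s_+]$ at $q$ if $T_0$, $T_*$ and all $T_j$ lie in $[T_-,T_+]$. This holds whenever every mask has its volume in $[s_-,s_+]$, but it constrains only averages. An estimate $e$ is *within a factor $M$* if $e_j/M\le\eta_j\le Me_j$ for all $j$.

### 5.1 The optimal map

Let the pointwise loss be CE, and define

$$V_T(c)=\sum_j(1-q_j)\,h_j(c)\,\frac{T}{T+\nu_j},\qquad \Lambda_T(c)=\frac{cT^2}{\beta}+V_T(c).\tag{7}$$

Put $\tilde T=\sqrt{T_-T_+}$. The function $\Lambda_{\tilde T}(c)=A_0+A_1c$ is affine, and its coefficients take one pass over the output to compute. Our map is

$$\boxed{\ \tilde\eta_j=\min\Big\{1,\ \frac{q_j+\nu_j\tilde c}{1+\nu_j/\tilde T}\Big\},\qquad \tilde c=\max\Big\{0,\ \frac{\sqrt{s_-s_+}-A_0}{A_1}\Big\}.\ }\tag{8}$$

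For CE+Dice it has the form of $\Psi_{f,D}$, with an explicit pair $(f,D)$ and no root-finding.

**Theorem 2** (The optimal factor is $K$).

*(a) For CE and any $N,\beta,\kappa$, if $q$ is balanced and the law is bracketed by $[s_-,s_+]$, then $\tilde\eta$ is within a factor $\sqrt{K\,T_+/T_-}\le K$.*

*(b) For CE+Dice and any $1\le M<K$, there are $N$, $s$ and two laws with all volumes in $[s,Ks]$ whose risks have the same unique global minimizer, and whose posteriors at one voxel have a ratio above $M^2$. Hence no function of the output and the range is always within a factor $M$.*

*(c) For $K>1$, the two laws can instead be chosen with posteriors at one voxel arbitrarily close to $1/(1+\sqrt K)$ and $\sqrt K/(1+\sqrt K)$.*

The best worst-case absolute error therefore lies between $\frac{\sqrt K-1}{2(\sqrt K+1)}$ and $1-1/K$. Both bounds are of order $K-1$ as $K\to1$. With no restriction on the volume, the best worst-case error is $1/2$, which a constant guess already achieves.

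### 5.2 The mean-sum map without the range

Eq. (4) uses no information about the volume. It nevertheless finds a volume inside the true range, and this controls its error.

**Theorem 3** (Error of the mean-sum map). *Let $q$ be balanced and the law be bracketed by $[s_-,s_+]$. Then Eq. (4) has exactly one solution, and:*

*(a) $s_-\le\hat S\le s_+$.*

*(b) $\hat\eta$ is within a factor $K^2$ for every pointwise loss.*

*(c) For CE, $\hat\eta$ is within a factor $K^{4/3}$.*

*(d) For CE+Dice and every $K>1$, there is a law with all volumes in some $[s,Ks]$ at whose unique global minimizer $\eta_j/\hat\eta_j>\max\{K,\frac12K^{4/3}\}$ for some voxel $j$.*

Because bracketing concerns averages, the theorem also applies to laws with full support.

**Corollary 1** (Independent labels). *If the labels are independent, $q$ is balanced, $B\ge1$ and $\bar S=\mathbb ES>4$, then the law is bracketed by $[\bar S-4,\bar S+1]$. Hence $\hat\eta_j=\eta_j(1+O(1/\bar S))$ as $\bar S\to\infty$, uniformly in the voxel, the patch size and the loss.*

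## 6 Conclusion

Whether a compound loss can be inverted depends on its pointwise gradients and on what is known about the dependence of the labels. For independent labels and nested masks, diverging pulls are necessary and sufficient for exact recovery. Under unknown dependence, CE+Dice loses information, and the worst-case multiplicative error of the best map equals the ratio of the largest to the smallest volume.

### 6.1 Limitations

The results concern the conditional risk. They do not cover optimization or generalization error, and we report no experiments. We treat one foreground channel and a per-image region term without smoothing, which excludes Jaccard, batch-pooled Dice and the multi-class softmax. The worst-case laws are artificial, and the factor $K$ is approached at a voxel with a small posterior. Our constants for the absolute error do not match. For maps that are not told the range, we only locate the optimal factor between $K$ and $K^{4/3}$.

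# Supplementary Material

## A Deferred proofs: exact recovery

On non-empty masks $w\le1$ and $\beta Iw\le1$. Hence $0\le m_j\le\eta_j$ and $0\le c\le1$, and $c\le\mathbb Ew$ whenever $q\ne0$.

**Lemma 1 (minimizers).** $R$ is lower semicontinuous on the cube and finite in its interior, so it has a minimizer. Let the pulls diverge. If $0<\eta_j<1$, Eq. (2) tends to $-\infty$ as $q_j\to0$ and to $+\infty$ as $q_j\to1$, so a minimizer has $q_j$ interior and $\partial_jR=0$. If $\eta_j=0$, then $\partial_jR=g_0+\kappa c>0$, so $q_j=0$. If $\eta_j=1$, then $\partial_jR=-g_1-\kappa(\mathbb Ew-c)<0$, so $q_j=1$. Eq. (3) holds in each case. ∎

**Proposition 1 (independent labels).** For a product law, $m_j=\eta_jw_j(\eta)$ and $\beta\mathbb E[Iw^2]=C(\eta)$. Each $w_j$ is non-increasing in $\eta$.

*Step 1: the fixed point.* Write $S_{-j}=S-Y_j$. The function $w_j$ is multilinear and does not depend on $\eta_j$. For $k\ne j$,

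$$\eta_k\partial_kw_j=\mathbb E\Big[Y_k\Big(\frac1{B+1+S_{-j}}-\frac1{B+S_{-j}}\Big)\Big]=-\mathbb E\Big[\frac{Y_kW_j}{B+S_{-j}}\Big].$$

Therefore $\sum_k|\eta_k\partial_kw_j|\le\frac N{N+B}w_j$. The maps $z\mapsto\log(1+\nu_je^z)$ and $z\mapsto\min\{0,z\}$ are 1-Lipschitz. So $\Phi_c$ contracts the complete metric $\|\log\eta-\log\eta'\|_\infty$ on $(0,1]^N$ by the factor $N/(N+B)$. Its fixed point $\eta(c)$ is unique and continuous in $c$. It is non-decreasing in $c$, because $\Phi_c(\eta)$ is non-decreasing in both arguments.

*Step 2: the ratio $r_j=\mathbb EW_j^2/\mathbb EW_j$ is non-increasing in $\eta$.* Let

$$\rho(\tau)=e^{-(B+1)\tau}\prod_{k\ne j}\big(1-\eta_k(1-e^{-\tau})\big).$$

Then $\mathbb EW_j=\int_0^\infty\rho\,d\tau$ and $\mathbb EW_j^2=\int_0^\infty\tau\rho\,d\tau$, so $r_j$ is the mean of the density proportional to $\rho$. Raising $\eta_k$ to $\eta_k'$ multiplies $\rho$ by $(1-\eta_k'z)/(1-\eta_kz)$, where $z=1-e^{-\tau}$. This factor decreases in $\tau$. Its covariance with $\tau$ is thus non-positive, and the mean does not increase. Also $r_j\le1/(B+1)$.

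*Step 3: one root.* Let $c<c'$, and mark quantities at $\eta(c')$ by a prime. We claim that $m_j'-m_j\le c'-c$. If $\eta_j=1$, then $\eta_j'=1$ and $m_j'=w_j'\le w_j=m_j$. Otherwise $\eta_j+\nu_jm_j=h_j(c)$ and $\eta_j'+\nu_jm_j'\le h_j(c')$, and the claim follows from $\eta_j'\ge\eta_j$. By Step 2,

$$C'-C=\beta\sum_jq_j(m_j'r_j'-m_jr_j)\le\beta\sum_jq_jr_j(m_j'-m_j)\le\frac B{B+1}(c'-c).$$

So $c-C(\eta(c))$ is continuous and strictly increasing. It is negative at $0$, and positive at $1$ because $C\le B/(B+1)^2$. It has exactly one root.

*Step 4: the minimum in Eq. (5) is inactive.* If $\eta_j=1$ at the root, then $m_j=\mathbb Ew\ge c$. This gives $1+\nu_jw_j>h_j(c)$, which contradicts $\Phi_c(\eta)_j=1$. So $\eta\in(0,1)^N$ and Eq. (3) holds. Conversely, any product law satisfying Eq. (3) has $\eta>0$ and is a fixed point of $\Phi_c$ with $c=C(\eta)$. It is therefore this one. ∎

**Proposition 2 (nested masks).** Suppose $q_i\ge q_j$ and $\eta_i<\eta_j$. Nesting gives $m_i\le m_j$, and Eq. (2) then gives $\partial_iR>\partial_jR$. A nested law for which $q$ is balanced thus has $\eta_1\ge\dots\ge\eta_N$. It puts a mass $p_j$ on each mask $\{1,\dots,j\}$ and the rest on the empty mask. For such laws, Eq. (3) is equivalent to Eq. (6) together with $c=C_0+C_1c$. It remains to show that this equation has one root and that the root gives a law.

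Run Eq. (6) at some $c\ge0$. Then $p_N>0$. If $j<N$ and $\eta_{j+1}\in[0,1]$, Eq. (3) at $j+1$ and Assumption 1 give

$$\kappa(m_{j+1}-c)\le(1-\eta_{j+1})g_0(q_j)-\eta_{j+1}g_1(q_j)=\kappa(\psi_j-\eta_{j+1})/\nu_j,$$

which says $p_j\ge0$. By downward induction, Eq. (6) defines a law whenever all $\eta_j(c)\le1$. At $c=0$ the same induction yields $\eta_j=\psi_j-\nu_jm_j<1$ at each step. So it defines a law there, and $C_0>0$.

Since $\eta_N(c)\to\infty$, there is a smallest $\bar c>0$ at which some $\eta_j$ equals $1$. At $\bar c$, Eq. (3) gives $\nu_j(\bar c-m_j)=1-\psi_j>0$. Hence $\bar c>m_j=\mathbb Ew\ge C_0+C_1\bar c$. It follows that $C_1<1$ and that the root lies in $(0,\bar c)$, where $\eta\in(0,1)^N$. ∎

**Proposition 3 (any known dependence).** Build $Y$ and $Y'$ from the same $U$, and assume $c\le c'$. Let $A=\{j:\eta_j>\eta_j'\}$. Then $Y\ge Y'$ on $A$ and $Y\le Y'$ off $A$. Therefore $\sum_{A}Y_j/(B+S)\ge\sum_AY_j'/(B+S')$, and so $\sum_Am_j\ge\sum_Am_j'$. But for $j\in A$, Eq. (3) gives $\nu_j(m_j-m_j')=\nu_j(c-c')-(\eta_j-\eta_j')<0$. So $A$ is empty. Finally, ordered vectors with the same sum are equal. ∎

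**Theorem 1 (criterion).** Sufficiency follows from Lemma 1 and Propositions 1 and 2. For necessity, fix any dependence model. The law of $Y$ is continuous in $\eta$. In each case below, infinitely many posteriors share a global minimizer.

*Case $g_0(1^-)<\infty$.* As $\eta\to(1,\dots,1)$, we have $m_j-c\to N/(B+N)^2\ge1/((1+\beta)^2N)$ uniformly in $q$. So for all $\eta$ near that corner, every $\partial_jR$ is negative everywhere, and the minimizer is $(1,\dots,1)$.

In the other two cases $g_1(0^+)<\infty$, and

$$\partial_jR\ge(1-\eta_j)g_0(0^+)-\eta_j\big(g_1(0^+)+\kappa\big)+\kappa c.\tag{9}$$

*Case $g_0(0^+)>0$.* For all small $\eta$, the right side of Eq. (9) is positive, and the minimizer is $0$.

*Case $g_0(0^+)=0$.* Let $q^*=(\frac12,0,\dots,0)$ and $\eta_j=\varepsilon$ for $j\ge2$. At $q^*$ we have $m_1-c=\mathbb E[Y_1Sw^2]\in[0,\eta_1]$. So $\partial_1R(q^*)$ is positive at $\eta_1=0$ and negative at $\eta_1=1$. Choose $\eta_1\in(0,1)$ to make it zero. Then

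$$\eta_1\ge\alpha:=\frac{g_0(\frac12)}{g_0(\frac12)+g_1(\frac12)+\kappa}.$$

Fix $\delta\in(0,\frac12)$ with $g_0(\delta)<\frac\alpha2g_1(\frac12)$. At every $q$, $c\le m_1+\beta N\varepsilon$. For $0<q_1\le\delta$, this gives $\partial_1R\le g_0(\delta)-\alpha g_1(\frac12)+\kappa\beta N\varepsilon$, which is negative for small $\varepsilon$. So every minimizer has $q_1\ge\delta$.

Wherever $q_1\ge\delta$, we have $c\ge\beta\delta\alpha/((1+\beta)N)^2$. For small $\varepsilon$, Eq. (9) then forces $q_j=0$ for all $j\ge2$. On the remaining edge of the cube, $R$ is strictly convex, because $q_1/(\beta q_1+S)$ is strictly concave for $S\ge1$. Hence $q^*$ is the minimizer for every small $\varepsilon$. ∎

## B Deferred proofs: upper bounds

For a bracketed law and a balanced output, Eq. (3) and the definitions of $T_0,T_j,T_*$ give

$$m_j=\frac{\eta_j}{T_j}=\frac{h_j(c)}{T_j+\nu_j},\qquad \beta\sum_jq_jm_j=cT_*,\qquad \sum_jm_j=1-\frac B{T_0}\in\Big[\frac{s_-}{T_-},\frac{s_+}{T_+}\Big].\tag{10}$$

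The bounds of Theorems 2 and 3 use nothing else about the law. A solution of Eq. (4) also satisfies Eq. (10), with $\hat m_j=\hat\eta_j/\hat T$, every $T$ equal to $\hat T$, and $s_-=s_+=\hat S$.

**Lemma 2** (The volume controls the numerator). *For CE and every $T\in[T_-,T_+]$:*

*(i) $s_-\le cT_-T_+/\beta+V_T(c)\le s_+$.*

*(ii) If $a\ge b\ge0$ and $\Lambda_T(b)>0$, then $1\le h_j(a)/h_j(b)\le\Lambda_T(a)/\Lambda_T(b)$.*

*Proof.* (i) Split $\sum_j m_j=\sum_j q_jm_j+\sum_j(1-q_j)m_j$. By Eq. (10),

$$\frac{s_+}{T_+}\ge\frac{cT_-}\beta+\frac{V_{T_+}(c)}{T_+},\qquad \frac{s_-}{T_-}\le\frac{cT_+}\beta+\frac{V_{T_-}(c)}{T_-}.$$

Multiply by $T_+$ and $T_-$ respectively, and use that $V_T$ is non-decreasing in $T$.

(ii) Write $\Lambda_T(a)=A_0+A_1a$. Since $\nu_j=\kappa q_j(1-q_j)$,

$$\kappa A_0=T\sum_j\frac{\nu_j}{T+\nu_j},\qquad A_1=\frac{T^2}\beta+T\sum_j\frac{(1-q_j)\nu_j}{T+\nu_j}.$$

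So $A_1-\kappa A_0\ge T(T/\beta-P)>0$. Consequently

$$1\le\frac{h_j(a)}{h_j(b)}=\frac{1+\kappa(1-q_j)a}{1+\kappa(1-q_j)b}\le\frac{1+\kappa a}{1+\kappa b}\le\frac{A_0+A_1a}{A_0+A_1b}.\qquad∎$$

**Theorem 2(a).** Since $\tilde T^2=T_-T_+$, Lemma 2(i) says $\Lambda_{\tilde T}(c)\in[s_-,s_+]$. If $\tilde c>0$, then $\Lambda_{\tilde T}(\tilde c)=\sqrt{s_-s_+}$. If $\tilde c=0$, then $\sqrt{s_-s_+}\le\Lambda_{\tilde T}(\tilde c)\le\Lambda_{\tilde T}(c)$. In both cases, Lemma 2(ii) puts $h_j(c)/h_j(\tilde c)$ in $[K^{-1/2},K^{1/2}]$.

The ratio $(1+\nu_j/\tilde T)/(1+\nu_j/T_j)$ lies between $1$ and $T_j/\tilde T$, so it is within a factor $\sqrt{T_+/T_-}$ of $1$. Multiplying the two ratios gives the bound. Truncation at $1$ can only move the estimate towards $\eta_j$. ∎

**Theorem 3(a)–(c).** *Existence.* For any $\hat\eta$ in the cube, $\hat c\le1/\hat T$. So Eq. (4) defines a continuous map of the cube into itself, and Brouwer's theorem gives a solution. Every solution has $\hat S>0$ and $\hat c>0$, because $q\neq0$. Fix one.

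*(a)* Suppose $\hat S<s_-$, and let $\Delta$ denote a true quantity minus its estimate. All $T_j$ and $T_*$ exceed $\hat T$, so Eqs. (3) and (10) give

$$\hat T\Delta m_j\le\Delta\eta_j=\nu_j(\Delta c-\Delta m_j),\qquad \hat T\Delta c\le\beta\sum_jq_j\Delta m_j.$$

The first relation implies $\Delta m_j\le\max\{\Delta c,0\}$. The second then implies $\hat T\Delta c\le B\max\{\Delta c,0\}$. As $B<\hat T$, we get $\Delta c\le0$, and hence $\Delta m_j\le0$ for all $j$. This contradicts $\sum_jm_j\ge s_-/T_->\hat S/\hat T=\sum_j\hat m_j$. The case $\hat S>s_+$ is the same with the signs of all $\Delta$ reversed.

*(b)* Put $x=\hat S/s_-$ and $y=s_+/\hat S$, so that $x,y\ge1$ and $xy=K$. Put $\bar x=\hat T/T_-\in[1,x]$ and $\bar y=T_+/\hat T\in[1,y]$. Then

$$\frac{\eta_j}{\hat\eta_j}=\frac{h_j(c)}{h_j(\hat c)}\cdot\frac{1+\nu_j/\hat T}{1+\nu_j/T_j}.\tag{11}$$

The second factor lies in $[1/\bar x,\bar y]$, and the first lies between $1$ and $c/\hat c$. For $s>0$ and $T=B+s$, the affine equation $aT=\beta\sum_jq_jh_j(a)/(T+\nu_j)$ has the root

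$$\gamma(s)=\frac{\beta\sum_jq_j\psi_j/(T+\nu_j)}{s+\beta\sum_jq_jT/(T+\nu_j)}.$$

By Eq. (10), $a=c$ satisfies this equation with $\le$ at $s_-$ and with $\ge$ at $s_+$. So $\gamma(s_+)\le c\le\gamma(s_-)$, while $\hat c=\gamma(\hat S)$.

The numerator of $\gamma$ decreases in $s$ and its denominator increases, so $\gamma$ decreases. The numerator times $s$ increases and the denominator divided by $s$ decreases, so $s^2\gamma(s)$ increases. Therefore

$$y^{-2}\le c/\hat c\le x^2,\qquad (xy^2)^{-1}\le\eta_j/\hat\eta_j\le x^2y.\tag{12}$$

This proves (b). Applied with a second solution of Eq. (4) in place of the law, where $K=1$, it also proves uniqueness.

*(c)* Apply Lemma 2(i) at $T=\hat T$, where $T_-T_+=\hat T^2\bar y/\bar x$. It gives

$$\min\{1,\bar y/\bar x\}\,\Lambda_{\hat T}(c)\le s_+,\qquad \max\{1,\bar y/\bar x\}\,\Lambda_{\hat T}(c)\ge s_-.$$

Applied to the estimate, it gives $\Lambda_{\hat T}(\hat c)=\hat S$. By Lemma 2(ii) and Eq. (11),

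$$\frac{\eta_j}{\hat\eta_j}\le y\max\{1,\bar x/\bar y\}\,\bar y\le\max\{y^2,K\},\qquad \frac{\hat\eta_j}{\eta_j}\le x\max\{1,\bar y/\bar x\}\,\bar x\le\max\{x^2,K\}.$$

If $\eta_j/\hat\eta_j>K$, this ratio is at most $y^2$, and by Eq. (12) at most $x^2y$. It is then at most $(y^2)^{1/3}(x^2y)^{2/3}=K^{4/3}$. The reciprocal is bounded in the same way, with $x$ and $y$ exchanged. ∎

**Corollary 1.** Let $Z$ be a sum of independent Bernoulli variables with mean $\mu>0$, and let $a\ge1$. We use the integral representation of negative moments (Chao & Strawderman, 1972), as do Wang & Dai (2025). Since $z^{a-1}\mathbb Ez^Z\le e^{-(a-1+\mu)(1-z)}$ on $[0,1]$, integrating against $1$ and against $1-z$ gives

$$\mathbb E\frac1{a+Z}\le\frac1{a-1+\mu},\qquad \mathbb E\frac1{(a+Z)(a+1+Z)}\le\frac1{(a-1+\mu)^2}.$$

Jensen's inequality gives $\mathbb E[1/(a+Z)]\ge1/(a+\mu)$. So $T_0\in[B+\bar S-1,B+\bar S]$. With $H=B+\bar S-\eta_j$, we also get $T_j\in[H,H+1]$ and

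$$\frac1{H+1}\le\mathbb EW_j\le r_j\le\frac{H+1}{(H-1)^2}\le\frac1{H-3}.$$

Finally, $1/T_*$ is the average of the $r_j$ with weights $q_jm_j$. This gives the bracket, and Theorem 3(b) gives the error bound. ∎

## C Deferred proofs: lower bounds

Here the loss is CE+Dice, so $\beta=1$, $\kappa=2N$, and stationarity reads

$$\frac{1-\eta_j}{1-q_j}-\frac{\eta_j}{q_j}=\kappa(m_j-c).\tag{13}$$

Fix $K>1$ and let the integer $t$ tend to infinity. Put $s=t^2$ and $N=n+2$, with $n\ge t^5$. The $n$ voxels other than $1$ and $2$ form the *background*, and $S_b$ is the number of them in the mask.

We consider laws that are invariant under permutations of the background, have $S\in[s,Ks]$, and keep $\eta_1,\eta_2$ bounded away from $1$. Call voxel $j\in\{1,2\}$ *strong* if $\kappa\eta_j\asymp t^5$ and *weak* if $\kappa\eta_j\asymp t^3$. We require voxel $1$ to be strong, and voxel $2$ to be strong or weak. Implied constants do not depend on $t$. In the constructions, each mask is completed to its stated volume by a uniformly random subset of the background.

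The risk need not be convex, so we first show that a stationary point of such a law is its global minimizer.

**Lemma 3** (One stationary point). *For large $t$, $R$ has exactly one stationary point, which is its unique global minimizer and depends continuously on the law. At this point, all background outputs equal $z/n$ with $z=O(t)$, each strong voxel has $1-q_j=O(t^{-3})$, and $\kappa c\asymp t$.*

*Proof.* Take any stationary point. All background voxels have the same $\eta_j\asymp t^2/n$ and the same $m_j$. The left side of Eq. (13) increases strictly in $q_j$, so they have a common output $z/n$. Eq. (3) and $m_j\le\eta_j/P$ give

$$q_j\le\eta_j(1+\kappa q_j/P)\le\eta_j(1+\kappa/n)$$

on the background. Hence $z=O(t^2)$ and $w\asymp t^{-2}$.

It follows that $\kappa m_j$ is of order $t^3$ at a strong voxel, $t$ at a weak voxel and $1$ on the background. Therefore $\kappa c\asymp t^{-2}\sum_jq_j\kappa m_j=O(t)$. At a strong voxel, Eq. (13) now gives $1-q_j=O(t^{-3})$, and so $\kappa c\asymp t$. On the background it gives $\eta_j/q_j\ge\kappa(c-m_j)\gtrsim t$, and so $z=O(t)$.

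All stationary points thus lie in one box in the coordinates $(q_1,q_2,z)$. The box is given by $z\le Lt$, and by $1-q_j\le Lt^{-3}$ for strong $j$, with $L$ a constant. We show that $R$ is strictly convex on it.

The Hessian of the CE term is diagonal. Its entry for $q_j$ is $\eta_j/q_j^2+(1-\eta_j)/(1-q_j)^2$, which is at least $1$, and is $\gtrsim t^6$ if $j$ is strong. Its entry for $z$ is at least $\mathbb ES_b/z^2\gtrsim1$.

We have $I=q_1Y_1+q_2Y_2+zS_b/n$ and $P=q_1+q_2+z$. So the Hessian of the Dice term has the entries

$$\kappa\,\mathbb E[(\partial_aI+\partial_bI)w^2]-2\kappa\,\mathbb E[Iw^3].$$

Here $w\le t^{-2}$ and $\kappa\mathbb EI=O(t^5)$. Also, $\kappa\mathbb E\,\partial_aI$ is $O(t^5)$ for a strong coordinate and $O(t^3)$ otherwise. An entry is therefore $O(t)$ if it involves a strong coordinate, and $O(1/t)$ if not.

Multiply the strong rows and columns by $t^{-3}$. The CE Hessian stays above a fixed positive multiple of the identity, and the Dice Hessian becomes $O(1/t)$. This proves strict convexity, so there is at most one stationary point. By Lemma 1, a global minimizer exists and is stationary.

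For continuity at fixed $t$, take a sequence of such laws converging to another. By Eq. (3), any limit point of their minimizers satisfies Eq. (3) for the limit law. It is interior because $\eta\in(0,1)^N$, so it is the unique stationary point of that law. ∎

**Theorem 2(b).** Let $n=t^6$, and prescribe the output

$$q_1=1-\frac1{Kt^3},\qquad q_2=\frac12,\qquad z=t.$$

Fix $v_1,v_2\in(1,K)$ and mix four kinds of masks:

- for $j=1,2$, with weight $\eta_j$, a mask of volume $\lfloor v_js\rfloor$ that contains voxel $j$ but not voxel $3-j$;
- with weight $p$, a background mask of volume $\lfloor Ks\rfloor$;
- with the remaining weight, a background mask of volume $s$.

We solve Eq. (13) for the weights. For $j=1,2$ we have $m_j=\eta_j/(P+\lfloor v_js\rfloor)$, and $P=t+O(1)$. Take as unknowns $\xi_1=\kappa m_1/t^3$, $\xi_2=\kappa m_2/t$ and $p$. The three distinct equations are affine in these unknowns. Coefficient by coefficient,

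$$\eta_j\to0\ \text{ for all } j,\qquad \kappa c/t\to\xi_1/v_1,\qquad \mathbb ES_b/t^2\to1+(K-1)p,$$

and $\kappa m_j=O(1)$ on the background. Divide Eq. (13) by $t^3$ at voxel $1$, and by $t$ at voxel $2$ and on the background. The coefficients converge to those of

$$\xi_1=K,\qquad \xi_2=\xi_1/v_1,\qquad 1+(K-1)p=\xi_1/v_1.$$

This system is nonsingular, and its solution has $\xi_1,\xi_2>0$ and $p\in(0,1)$. For large $t$, the exact system therefore has a solution converging to it, and this solution defines a probability law. Voxel $1$ is strong and voxel $2$ is weak, so by Lemma 3 the prescribed output is the unique global minimizer. Moreover,

$$\eta_2\sim\frac{v_2}{v_1}\cdot\frac{Kt^3}\kappa.$$

The output does not depend on $(v_1,v_2)$. Choose $1<a<b<K$ with $b/a>M$. The laws for $(a,b)$ and $(b,a)$ have the same minimizer, and the ratio of their posteriors at voxel $2$ tends to $(b/a)^2>M^2$. ∎

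**Theorem 2(c).** Let $n=t^5$ and $p\in(0,1)$. With probability $1-p$, the mask has volume $s$ and contains voxel $1$ but not voxel $2$. With probability $p$, it has volume $\lfloor Ks\rfloor$ and contains voxel $2$ but not voxel $1$. Both voxels are strong, uniformly for $p$ in a compact subinterval. By Lemma 3 and Eq. (13), $P=O(t)$ and $(1-\eta_j)/(1-q_j)\sim\kappa m_j$ for $j=1,2$. Hence

$$\frac{1-q_1}{1-q_2}\to\frac{p^2}{K(1-p)^2}.$$

The limit crosses $1$ at $p^*=\sqrt K/(1+\sqrt K)$. By continuity, any neighborhood of $p^*$ contains, for large $t$, a value of $p$ with $q_1=q_2$. Exchanging voxels $1$ and $2$ gives a second law with the same unique minimizer. The two posteriors at voxel $2$ are $p$ and $1-p$. ∎

**Theorem 3(d).** Let $n=t^5$. With probability $\frac12$, the mask has volume $s$ and contains voxel $1$. Otherwise it has volume $\lfloor Ks\rfloor$ and omits voxel $1$. Voxel $2$ occurs only in the larger masks, with $\kappa\eta_2=\theta t^3$ and $\theta\in[K/2,2K]$.

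Lemma 3 applies. It gives $c\sim1/(2s^2)$, so $\kappa c\sim t$, and it gives $\kappa m_2\sim\theta t/K$. By Eq. (13), for large $t$ we have $q_2<\frac12$ at $\theta=K/2$ and $q_2>\frac12$ at $\theta=2K$. Choose $\theta$ with $q_2=\frac12$.

By Theorem 3(a) and Eq. (12), along a subsequence $\hat S/s\to x\in[1,K]$ and $c/\hat c\to\Gamma\in[K^{-2},K^2]$. We evaluate Eq. (11) on each kind of voxel.

*Background.* Here $q_j\to0$ and $\nu_j=O(t)=o(s)$, while $\kappa c$ and $\kappa\hat c$ tend to infinity. So $\eta_j/\hat\eta_j\to\Gamma$. Summing over the background gives $x\Gamma=(1+K)/2$.

*Voxel 1.* Both $h_1(c)$ and $h_1(\hat c)$ tend to $1$. Since $\eta_1=\frac12$, we get $\nu_1/s\to1$, and hence $\hat\eta_1\to x/(1+x)$. The other voxels contribute $O(t^{-2})$ to $\sum_jq_j\hat\eta_j$. Thus $\hat c\sim1/(x(1+x)s^2)$, and $\Gamma=x(1+x)/2$.

*Voxel 2.* Here $\nu_2=\kappa/4\gg s$, so $\eta_2/\hat\eta_2\to\Gamma K/x=K(1+x)/2$.

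The first two relations give $x^2(1+x)=1+K$. Hence $x>1$ and $(1+x)^3>K$, so the limit $K(1+x)/2$ exceeds both $K$ and $\frac12K^{4/3}$. ∎
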